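# A short proof of the convergence criterion and spectral bounds for the *PESS* preconditioner for three-by-three block saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence criterion and the spectral bounds of Ahmad and Khatun for the parameterized enhanced shift-splitting (*PESS*) preconditioner. The hypotheses are theirs: the leading block and the three shift matrices are symmetric positive definite, the two coupling blocks have full row rank, and the parameter $s$ is positive. The proof rests on one identity for the blocks of an eigenvector and three one-line norm estimates. It needs no resolvent, no diagonalization and no formula for the roots of a quadratic. It also gives slightly stronger bounds for the non-real eigenvalues. The same identity proves the bounds for the local *PESS* (*LPESS*) preconditioner, once two misprints in their formulation are corrected.

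**Keywords.** Saddle point problem, Shift-splitting, Preconditioner, Eigenvalue bounds.

## 1 Introduction

Three-by-three block saddle point problems (*SPPs*) arise in constrained quadratic programming, constrained least squares and the discretization of Maxwell and flow equations; see [1, 9]. We consider the system

$$
\mathcal A\mathbf u=\mathbf d,\qquad 
\mathcal A=\begin{bmatrix}A&B^T&0\\-B&0&-C^T\\0&C&0\end{bmatrix},\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (*SPD*), and $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{p\times m}$ have full row rank.

Shift-splitting (*SS*) preconditioners go back to Bai, Yin and Su [3]. Cao, Du and Niu [8] applied them to two-by-two block *SPPs*, and Cao [7] proposed $\frac12(\alpha I+\mathcal A)$ for (1.1). Ahmad and Khatun [1] unified this choice and several of its variants in the *PESS* preconditioner

$$
\mathscr P_{PESS}=\Sigma+s\mathcal A,\qquad \Sigma=\operatorname{diag}(\Lambda_1,\Lambda_2,\Lambda_3),\tag{1.2}
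$$

where $\Lambda_1,\Lambda_2,\Lambda_3$ are *SPD* and $s>0$. Their main result has two parts: an exact convergence criterion for the associated iteration, and bounds for the eigenvalues of $\mathscr P_{PESS}^{-1}\mathcal A$.

The proof of the criterion in [1] is a brief computation, supported by a stability lemma quoted from [7]. The bounds take most of the effort. For real eigenvalues, the argument has three cases and uses the monotonicity of the roots of a quadratic and a contradiction involving $(\mu\Lambda_1-A)^{-1}$. For non-real eigenvalues, it solves the quadratic again, then diagonalizes this resolvent and estimates its real and imaginary parts separately. The bounds for the relaxed preconditioner are reduced to theorems from another paper. We know of no other proof of this set of bounds.

Our starting point is an idea of Benzi and Simoncini [5]. For a nonsymmetric two-by-two block saddle point matrix with symmetric diagonal blocks, an eigenvector belonging to a non-real eigenvalue has two blocks of equal norm. Related computations for three-by-three block matrices appear in Balani Bakrani et al. [4, Theorem 5] and Bergamaschi et al. [6, Theorem 1], for block triangular preconditioners. Ahmad and Khatun use the equality of norms for a different system in [2, Theorem 5.1].

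After a block permutation, $\mathcal A$ is a two-by-two block matrix with leading block $\operatorname{diag}(A,0)$. The argument of [5] then gives upper bounds. Since this leading block is singular, however, its lower bound for the real parts is zero, whereas [1] obtains a positive one. We recover the positive bound by taking the norm of the first block equation, in the spirit of the energy estimates of Rusten and Winther [10]. This step, inequality (4.3) below, replaces the resolvent computation.

Under the hypotheses stated with (1.1) and (1.2), the contributions of this paper are as follows.

- We prove the convergence criterion, including the stability lemma, by comparing distances to the points $0$ and $1$. The saving here is modest, since the original proof is already short.
- We prove the bounds for real and non-real eigenvalues in a few lines each. This is the principal simplification.
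- We remove the restriction $Cv\ne0$ from part (2) of [1, Theorem 4.3], and replace its bound on an imaginary part by the same bound on the modulus.
- We derive the *LPESS* bounds from the same identity, with the two corrections described in Section 5.

Section 2 recalls the iteration and fixes a scaling. Section 3 treats convergence, Section 4 the spectral bounds, and Section 5 the *LPESS* preconditioner. Section 6 concludes. All five theorems of [1] are proved, and each keeps its original number. Only textbook linear algebra is assumed.

**Notation.** We write $\sigma(M)$ for the spectrum of $M$, and $\lambda_{\min}(M)$, $\lambda_{\max}(M)$ for its extreme eigenvalues when these are all real. The symbols $x^*$, $\|x\|$, $\Re$ and $\Im$ denote the conjugate transpose, the Euclidean norm, and the real and imaginary parts.

## 2 The *PESS* iterative process and the scaled eigenvalue problem

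The splitting $\mathcal A=\mathscr P_{PESS}-(\Sigma-(1-s)\mathcal A)$ defines the *PESS* iterative process

$$
\mathbf u_{k+1}=\mathcal T\mathbf u_k+\mathscr P_{PESS}^{-1}\mathbf d,\qquad \mathcal T=I-\mathscr P_{PESS}^{-1}\mathcal A.\tag{2.1}
$$

Lemma 3.2 will show that the inverse exists. Put

$$
\widehat A=\Lambda_1^{-1/2}A\Lambda_1^{-1/2},\qquad 
\widehat B=\Lambda_2^{-1/2}B\Lambda_1^{-1/2},\qquad 
\widehat C=\Lambda_3^{-1/2}C\Lambda_2^{-1/2}.
$$

Then $\widehat A$ is *SPD*, and $\widehat B$, $\widehat C$ have full row rank. The constants of [1] are

$$
\begin{aligned}
\xi_{\min}&=\lambda_{\min}(\Lambda_1^{-1}A), &\xi_{\max}&=\lambda_{\max}(\Lambda_1^{-1}A),\\
\eta_{\min}&=\lambda_{\min}(\Lambda_2^{-1}B\Lambda_1^{-1}B^T), &\eta_{\max}&=\lambda_{\max}(\Lambda_2^{-1}B\Lambda_1^{-1}B^T),\\
\theta_{\max}&=\lambda_{\max}(\Lambda_2^{-1}C^T\Lambda_3^{-1}C).
\end{aligned}
$$

By similarity, they are the corresponding extreme eigenvalues of $\widehat A$, $\widehat B\widehat B^T$ and $\widehat C^T\widehat C$.

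Let $(\mu,[u^T,v^T,w^T]^T)$ be an eigenpair of $\Sigma^{-1}\mathcal A$, and set $x=\Lambda_1^{1/2}u$, $y=\Lambda_2^{1/2}v$, $z=\Lambda_3^{1/2}w$. The eigenvalue equation becomes

$$
\widehat B^Ty=\mu x-\widehat Ax,\qquad 
\widehat Bx+\widehat C^Tz=-\mu y,\qquad 
\widehat Cy=\mu z.\tag{2.2}
$$

For use in Section 5, we allow $p=0$ in Sections 3 and 4. In that case the third block row and column are absent, $z$ and $\theta_{\max}$ are read as zero, and the condition $Cv=0$ always holds.

## 3 Convergence analysis of the *PESS* iterative process

The first lemma contains the identity used throughout the paper.

**Lemma 3.1.** *Let $A,\Lambda_1,\Lambda_2,\Lambda_3$ be SPD and let $B,C$ have full row rank. Every eigenpair of $\Sigma^{-1}\mathcal A$ satisfies $x\neq0$ and*

$$
x^*\widehat Ax=\mu\left(\|x\|^2+\|z\|^2\right)+\bar\mu\,\|y\|^2.\tag{3.1}
$$

*In particular, $0<\Re(\mu)\le\xi_{\max}$, and $\mathcal A$ is nonsingular.*

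*Proof.* If $x=0$, the first equation of (2.2) gives $y=0$ and the second then gives $z=0$, by the rank assumptions. Hence $x\ne0$. Substituting (2.2) into both sides of

$$
x^*\widehat B^Ty+z^*\widehat Cy=(\widehat Bx+\widehat C^Tz)^*y
$$

gives (3.1). Its real part reads $\Re(\mu)=x^*\widehat Ax/(\|x\|^2+\|y\|^2+\|z\|^2)$, which lies in $(0,\xi_{\max}]$. $\blacksquare$

The passage from $\mu$ to the preconditioned eigenvalues is simplest in terms of reciprocals.

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, let $s>0$. Then $\mathscr P_{PESS}$ is nonsingular. The matrices $\mathscr P_{PESS}^{-1}\mathcal A$ and $\Sigma^{-1}\mathcal A$ have the same eigenvectors, and their respective eigenvalues $\lambda$ and $\mu$ are related by*

$$
\frac1\lambda=s+\frac1\mu,\qquad\text{that is,}\qquad \mu=\frac{\lambda}{1-s\lambda}.\tag{3.2}
$$

*Proof.* We have $\mathcal A^{-1}\mathscr P_{PESS}=sI+(\Sigma^{-1}\mathcal A)^{-1}$. The eigenvalues $s+1/\mu$ of this matrix have positive real part by Lemma 3.1, so it can be inverted. $\blacksquare$

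**Theorem 3.1.** *Let $A,\Lambda_1,\Lambda_2,\Lambda_3$ be SPD, let $B,C$ have full row rank, and let $s>0$. The process (2.1) converges to the solution of (1.1) for every initial guess if and only if*

$$
(2s-1)|\mu|^2+2\Re(\mu)>0\qquad\text{for all }\mu\in\sigma(\Sigma^{-1/2}\mathcal A\Sigma^{-1/2}).\tag{3.3}
$$

*Proof.* The error after $k$ steps is $\mathcal T^k$ times the initial error. Convergence for every initial guess therefore means that $|1-\lambda|<1$ for all $\lambda\in\sigma(\mathscr P_{PESS}^{-1}\mathcal A)$. Dividing by $|\lambda|$, this says that $1/\lambda$ is closer to $1$ than to $0$, that is, $\Re(1/\lambda)>\frac12$. By (3.2), the condition is $s+\Re(\mu)/|\mu|^2>\frac12$. This is (3.3), since $\Sigma^{-1}\mathcal A$ is similar to $\Sigma^{-1/2}\mathcal A\Sigma^{-1/2}$. $\blacksquare$

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, the process (2.1) converges for every initial guess whenever $s\ge\frac12$.*

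*Proof.* Condition (3.3) holds because $\Re(\mu)>0$. $\blacksquare$

## 4 Spectral distribution of the *PESS* preconditioned matrix

The first two bounds are now immediate.

**Theorem 4.1.** *Let $A,\Lambda_1,\Lambda_2,\Lambda_3$ be SPD, let $B,C$ have full row rank, and let $s\ge\frac12$. Every eigenvalue $\lambda$ of $\mathscr P_{PESS}^{-1}\mathcal A$ satisfies $|\lambda-1|<1$.*

*Proof.* The number $1-\lambda$ is an eigenvalue of $\mathcal T$, so Corollary 3.1 applies. $\blacksquare$

**Theorem 4.2.** *Let $A,\Lambda_1,\Lambda_2,\Lambda_3$ be SPD, let $B,C$ have full row rank, and let $s>0$. Every real eigenvalue $\lambda$ of $\mathscr P_{PESS}^{-1}\mathcal A$ satisfies*

$$
0<\lambda\le\frac{\xi_{\max}}{1+s\xi_{\max}}.
$$

*Proof.* By (3.2), $\mu$ is real. Lemma 3.1 gives $0<\mu\le\xi_{\max}$, so $1/\lambda\ge s+1/\xi_{\max}$. $\blacksquare$

We turn to the non-real eigenvalues.

**Theorem 4.3.** *Let $A,\Lambda_1,\Lambda_2,\Lambda_3$ be SPD, let $B,C$ have full row rank, and let $s>0$. Let $\lambda$ be a non-real eigenvalue of $\mathscr P_{PESS}^{-1}\mathcal A$ with eigenvector $[u^T,v^T,w^T]^T$, and put $\mu=\lambda/(1-s\lambda)$.*

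(1) *If $Cv=0$, then*

$$
\frac{\xi_{\min}}{2+s\xi_{\min}}\le|\lambda|\le\sqrt{\frac{\eta_{\max}}{1+s\xi_{\min}+s^2\eta_{\max}}}.
$$

(2) *Whether or not $Cv=0$,*

$$
\frac{\xi_{\min}\,\eta_{\min}}{2\left(\xi_{\max}^2+\eta_{\max}+\theta_{\max}\right)}\le\Re(\mu)\le\frac{\xi_{\max}}2
\qquad\text{and}\qquad
|\Im(\mu)|\le|\mu|\le\sqrt{\eta_{\max}+\theta_{\max}}.
$$

*Proof.* By Lemma 3.2, $\mu$ is non-real and (2.2) holds. The imaginary part of (3.1) gives $\|x\|^2+\|z\|^2=\|y\|^2$. Since $x\neq0$, we may scale the eigenvector so that both sides equal $1$. Then (3.1) reads $x^*\widehat Ax=2\Re(\mu)$, whence

$$
\xi_{\min}\|x\|^2\le2\Re(\mu)\le\xi_{\max}\|x\|^2.\tag{4.1}
$$

Taking norms in the second and first equations of (2.2), respectively, gives

$$
|\mu|=\|\widehat Bx+\widehat C^Tz\|\le\sqrt{\eta_{\max}}\,\|x\|+\sqrt{\theta_{\max}}\,\|z\|,\tag{4.2}
$$

$$
\eta_{\min}\le\|\widehat B^Ty\|^2=\|\widehat Ax\|^2-2\Re(\mu)\,x^*\widehat Ax+|\mu|^2\|x\|^2\le\left(\xi_{\max}^2+|\mu|^2\right)\|x\|^2.\tag{4.3}
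$$

The last step uses $\Re(\mu)>0$.

(1) If $Cv=0$, then $\mu z=\widehat Cy=0$, so $z=0$ and $\|x\|=1$. Hence (4.1) and (4.2) give

$$
\frac{\xi_{\min}}2\le\Re(\mu)\le|\mu|\le\sqrt{\eta_{\max}}.\tag{4.4}
$$

By (3.2), it follows that

$$
\frac1{|\lambda|}\le s+\frac1{|\mu|}\le s+\frac2{\xi_{\min}},
\qquad
\frac1{|\lambda|^2}=s^2+\frac{1+2s\Re(\mu)}{|\mu|^2}\ge s^2+\frac{1+s\xi_{\min}}{\eta_{\max}}.
$$

These are the two stated bounds.

(2) Since $\|x\|^2+\|z\|^2=1$, inequality (4.2) and the Cauchy–Schwarz inequality give $|\mu|^2\le\eta_{\max}+\theta_{\max}$. Together with (4.3), this yields

$$
\frac{\eta_{\min}}{\xi_{\max}^2+\eta_{\max}+\theta_{\max}}\le\|x\|^2\le1.
$$

Inserting these bounds into (4.1) completes the proof. $\blacksquare$

**Remark 4.1.** Part (2) is stated in [1] only for $Cv\ne0$, and it bounds $|\Im(\mu)|$ but not $|\mu|$. The form above holds for every non-real eigenvalue and requires no knowledge of the eigenvector.

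Combining the bounds with Theorem 3.1 gives an explicit convergence range that extends below $s=\frac12$.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, put*

$$
\rho=\eta_{\max}+\theta_{\max},\qquad
\delta=\min\left\{\frac1{\xi_{\max}},\ \frac{\xi_{\min}\eta_{\min}}{2\rho\,(\xi_{\max}^2+\rho)}\right\}>0.
$$

*Then (2.1) converges for every initial guess whenever $s>\max\{0,\frac12-\delta\}$.*

*Proof.* We have $\Re(\mu)/|\mu|^2\ge\delta$, by Lemma 3.1 for real $\mu$ and by Theorem 4.3(2) for non-real $\mu$. Hence (3.3) holds. $\blacksquare$

**Remark 4.2.** The sufficient condition in [1, Corollary 3.2] reduces to $s>\frac12$, because $\mathcal A+\mathcal A^T=\operatorname{diag}(2A,0,0)$ is positive semidefinite and singular. Corollary 4.1 therefore contains it.

## 5 The local *PESS* (*LPESS*) preconditioner

Dropping the shift $\Lambda_1$ from (1.2) gives

$$
\mathscr P_{LPESS}=\operatorname{diag}(0,\Lambda_2,\Lambda_3)+s\mathcal A.\tag{5.1}
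$$

Put $Q=BA^{-1}B^T$. Let $\vartheta_{\min},\vartheta_{\max}$ be the extreme eigenvalues of $\Lambda_2^{-1}Q$, and let $\tilde\theta_{\min},\tilde\theta_{\max}$ be those of $\Lambda_3^{-1}C\Lambda_2^{-1}C^T$.

These definitions correct two misprints in [1, Section 5]. The $(1,1)$ block of $\mathscr P_{LPESS}$ is displayed there as $A$, although the accompanying description and factorization use $sA$. Also, $\tilde\theta_{\min}$ and $\tilde\theta_{\max}$ are printed with $\Lambda_1^{-2}$ in place of $\Lambda_2^{-1}$, which has the wrong size when $n\ne m$.

**Theorem 5.1.** *Let $A,\Lambda_2,\Lambda_3$ be SPD, let $B,C$ have full row rank with $p\ge1$, and let $s>0$. With $\mathscr P_{LPESS}$ as in (5.1), the matrix $\mathscr P_{LPESS}^{-1}\mathcal A$ has the eigenvalue $1/s$ with multiplicity $n$. Each of its other $m+p$ eigenvalues $\lambda$ satisfies the following.*

(1) *If $\lambda$ is real, then*

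$$
\min\left\{\frac{\vartheta_{\min}}{1+s\vartheta_{\min}},\ \frac{\tilde\theta_{\min}}{\vartheta_{\max}+s\tilde\theta_{\min}}\right\}\le\lambda\le\frac{\vartheta_{\max}}{1+s\vartheta_{\max}}.
$$

(2) *If $\lambda$ is non-real, then*

$$
\frac{\vartheta_{\min}}{2+s\vartheta_{\min}}\le|\lambda|\le\sqrt{\frac{\tilde\theta_{\max}}{1+s\vartheta_{\min}+s^2\tilde\theta_{\max}}},
\qquad
\frac1{s\left(1+s\sqrt{\tilde\theta_{\max}}\right)}\le\left|\lambda-\frac1s\right|\le\frac2{s(2+s\vartheta_{\min})}.
$$

*Proof.* As in [1], we pass to the Schur complement of $A$ in $\mathcal A$. Set

$$
K=\begin{bmatrix}Q&-C^T\\C&0\end{bmatrix},\qquad D=\operatorname{diag}(\Lambda_2,\Lambda_3).
$$

The trailing diagonal block of $\mathcal A^{-1}$ of order $m+p$ is $K^{-1}$, so

$$
\mathcal A^{-1}\mathscr P_{LPESS}=\begin{bmatrix}sI_n&*\\0&K^{-1}(D+sK)\end{bmatrix}.
$$

The matrix $K$ has the form (1.1) with no third block, and $D+sK$ is its *PESS* preconditioner, with $(A,B,\Lambda_1,\Lambda_2)$ replaced by $(Q,-C,\Lambda_2,\Lambda_3)$. By Lemma 3.2, $D+sK$ is nonsingular, and hence so is $\mathscr P_{LPESS}$. The eigenvalues of $\mathscr P_{LPESS}^{-1}\mathcal A$ are $1/s$, repeated $n$ times, together with those of $(D+sK)^{-1}K$.

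We now apply Sections 2–4 to this reduced problem. There $z=0$, and the constants $\xi$ and $\eta$ become $\vartheta$ and $\tilde\theta$. Write $\lambda=\mu/(1+s\mu)$, as in (3.2).

(1) The upper bound is Theorem 4.2. Since $\lambda$ increases with $\mu>0$, the lower bound follows once we show that $\mu<\vartheta_{\min}$ implies $\mu\ge\tilde\theta_{\min}/\vartheta_{\max}$. In that case $G=\widehat A-\mu I$ is *SPD*, with eigenvalues below $\vartheta_{\max}$. Identity (3.1) gives $\mu\|y\|^2=x^*Gx>0$, and (2.2) gives $\widehat B^Ty=-Gx$. Hence

$$
\tilde\theta_{\min}\|y\|^2\le\|Gx\|^2\le\vartheta_{\max}\,x^*Gx=\vartheta_{\max}\,\mu\,\|y\|^2,
$$

and we may divide by $\|y\|^2>0$.

(2) The bounds on $|\lambda|$ are Theorem 4.3(1). Moreover, $|\lambda-1/s|=1/(s|1+s\mu|)$, and (4.4) gives

$$
1+\frac{s\vartheta_{\min}}2\le|1+s\mu|\le1+s\sqrt{\tilde\theta_{\max}}.\qquad\blacksquare
$$

## 6 Conclusion

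For *SPD* matrices $A,\Lambda_1,\Lambda_2,\Lambda_3$, full row rank matrices $B,C$ and $s>0$, the convergence criterion and the eigenvalue bounds for the *PESS* and *LPESS* preconditioners follow from the identity (3.1) and the relation $1/\lambda=s+1/\mu$. The real part of the identity gives stability and the bound for real *PESS* eigenvalues. For a non-real eigenvalue, its imaginary part balances the blocks of the eigenvector, and the three estimates (4.1)–(4.3) supply the bounds.
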